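# Sharp limits on the benefit of species diversity in the periodically controlled chemostat with convex kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chemostat in which several species with convex growth functions remove one pollutant, under a periodic removal rate with prescribed mean. We compare the time-averaged output of the community with that of its best member, grown alone under its own optimal periodic control. Let $v$ be the fraction of the pollution that this member leaves, and $\alpha\in(0,1)$ the relative position of the mean rate between the control bounds. As $(\alpha,v)\to(0,0)$, the least fraction reachable over all such communities and all periods is asymptotic to $2v\sqrt\alpha$ if $v\le\sqrt\alpha$, and to $\alpha+v^2$ otherwise. For fixed $\alpha$, in the limit of small outputs, a community divides the output by at most $(1+\alpha^{-1/2})/2$. If the flow can be stopped, two species with suitably designed kinetics approach this factor, for every period.

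**Key words:** Chemostat model, periodic control, coexistence, over-yielding, convexity, sharp bounds.

## 1 Introduction

A periodic flow can lower the average output of a chemostat without reducing the volume of water treated. Bayen, Rapaport and Tani [1] proved this for one species with a strictly convex growth function, and used [2] to show that a bang-bang control with two switches is optimal. Guilmeau and Rapaport [6] extended the synthesis to non-convex kinetics. The conclusion of [1] proposes the case of several species as an extension. We determine how far a community can go below the single-species optimum in the convex case. The model is

$$
\dot s=-\frac1Y\sum_{i=1}^n\mu_i(s,X)x_i+D(s_{in}-s),\qquad \dot x_i=(\mu_i(s,X)-D)x_i, \tag{1}
$$

where $s$ is the pollutant concentration, $x_i$ the biomass of species $i$, and $X=\sum_i x_i$. We choose units in which $Y=s_{in}=1$.

Fix $T>0$ and $0\le D_-<\bar D<D_+$, and write $\langle\cdot\rangle$ for the average over a period. A solution of (1) is *admissible* if it is $T$-periodic, all $x_i$ are positive, and its measurable $T$-periodic control takes values in $[D_-,D_+]$ with $\langle D\rangle=\bar D$. Let $V_i$ be the infimum of $\langle s\rangle$ over the admissible solutions of species $i$ alone. This is the value of Problem 1 in [1]. Set

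$$
V:=\min_i V_i,\qquad \alpha:=\frac{\bar D-D_-}{D_+-D_-}.
$$

**Problem 1.** *Find the infimum $S(\alpha,v)$ of $\langle s\rangle$ over all periods, all rates with the given $\alpha$, and all admissible solutions of communities with convex kinetics and $V\ge v$.*

**Problem 2.** *For fixed rates and period, find the largest gain $V/\langle s\rangle$ of such a community in the limit $\langle s\rangle\to0$.*

At steady state there is no gain, because each species present sustains the same output on its own. Periodic removal rates are known to allow coexistence [3,7,8]. Mixtures can outperform pure cultures in parallel tanks [4], and in batch processes with growth thresholds or variable yields [9]. Minimal-time control with several species is studied in [5]. To our knowledge, neither an example nor a bound was available for the comparison with optimally controlled monocultures made here.

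Our answers involve

$$
\Phi_\alpha(v):=\min_{0<M\le1}\Big(\alpha M+\frac{v^2}{M}\Big)=\begin{cases}2v\sqrt\alpha,&v\le\sqrt\alpha,\\ \alpha+v^2,&v\ge\sqrt\alpha,\end{cases}
\qquad G_\alpha:=\frac{1+\alpha^{-1/2}}2 .
$$

For Pb. 1, we prove that $S(\alpha,v)\sim\Phi_\alpha(v)$ as $(\alpha,v)\to(0,0)$. Thus the gain is unbounded, but to leading order diversity can at best square the residual fraction. For Pb. 2, the answer is at most $G_\alpha$, with equality when $D_-=0$. Both bounds come from explicit inequalities that do not depend on $n$ or $T$.

Sec. 2 collects preliminaries. Sec. 3 proves the lower bounds, and Sec. 4 constructs communities that approach them. Sec. 5 gives numerical values.

## 2 Assumptions and preliminaries

Since $\frac{d}{dt}(1-s-X)=-D(1-s-X)$, periodic solutions satisfy $s+X=1$. Put $\nu_i(s):=\mu_i(s,1-s)$ and $p_i:=x_i/X$. On this invariant set,

$$
\dot s=(D-\bar\nu)(1-s),\qquad \dot p_i=(\nu_i(s)-\bar\nu)p_i,\qquad \bar\nu:=\sum_ip_i\nu_i(s). \tag{2}
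$$

By convex kinetics we mean the following assumption, which is in force throughout.

**A.** *Each $\nu_i$ is Lipschitz and convex on $[0,1]$, positive on $(0,1]$, and satisfies $\nu_i(0)=0$ and $\nu_i(1)>\bar D$.*

This covers the convex case A2b of [1], including Contois functions with $KY>1$. Requiring all $x_i>0$ is no restriction for our bounds, because discarding absent species can only increase $V$.

In Sec. 2 and 3 we subtract $D_-$ from $D$, $\bar D$ and every $\nu_i$, which leaves the dynamics unchanged. Then $D\in[0,P]$ with $P:=D_+-D_-$, and $\bar D=\alpha P$. Each $\nu_i$ is convex and strictly increasing with $\nu_i(0)\le0$, so

$$
\nu_i(s)\le \frac sr\,\nu_i(r)\qquad(0\le s\le r,\ r>0). \tag{3}
$$

We write $\tau:=(1-\alpha)T$ and $y(s):=-\ln(1-s)$, so that $\frac d{dt}y(s)=D-\bar\nu$.

**Lemma 1.** *Let an admissible solution have mean output $\sigma$, minimum $s_m$ and maximum $s_M$, and let $0<v\le V$.*

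*(i) $\langle\nu_i(s)\rangle=\bar D$ for all $i$, and $\langle\varphi(s)D\rangle=\langle\varphi(s)\bar\nu\rangle$ for every bounded Borel function $\varphi$.*

*(ii) $\min_i\nu_i(s_M)\le P$, $\max_i\nu_i(s_m)\ge0$, and $\sigma\ge\alpha s_M$.*

*(iii) $\nu_i(v)\le\bar D$ for all $i$, and $v\le s_M$.*

**PROOF.** (i) The functions $\nu_i(s)-D$ and $\varphi(s)(D-\bar\nu)$ are the derivatives of the periodic functions $\ln x_i$ and $\int_0^{s(t)}\varphi(r)(1-r)^{-1}dr$.

(ii) If one of the first two inequalities failed, $s$ would be strictly monotone near a time at which it is extremal. For $j$ with $\nu_j(s_M)\le P$, (i) and (3) give $\alpha P\le P\sigma/s_M$.

(iii) The steady state $\bar s_i=\nu_i^{-1}(\bar D)$ is admissible for species $i$, so $v\le\bar s_i$. By (i), $\bar s_i\le s_M$. □

**Lemma 2.** *Let $0<M<1$, and let a $T$-periodic control with mean $\bar D$ satisfy $0\le D\le\min(P,\nu_i(M))$. Under this control, species $i$ alone has an admissible solution with $s\le M$.*

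**PROOF.** The period map of the scalar equation is continuous and sends $[0,M]$ into itself, so it has a fixed point. □

## 3 Bounds on improvements

The first bound holds at every output level. It rests on a trade-off: a species that performs poorly alone, yet grows quickly at low concentration, must be scarce when the concentration is low.

**Proposition 3.** *Let $\sigma$ be the mean output of an admissible solution. If $3\sigma<v\le V$, then*

$$
\sigma\ge\Phi_\alpha(\tilde v),\qquad \tilde v:=\big(\sqrt{v-2\sigma}-\sqrt\sigma\big)^2. \tag{4}
$$

*Consequently, every admissible solution satisfies*

$$
\frac V\sigma\le\Gamma+2\sqrt\Gamma+3,\qquad \Gamma:=\min\Big(\frac1{2\sqrt\alpha},\frac1{\sqrt\sigma}\Big). \tag{5}
$$

**PROOF.** Put $M:=s_M$, $\bar y:=y(M)$ and

$$
\beta:=(v/\sigma-2)^{-1/2}\in(\sigma/v,1),\qquad w:=v-\sigma-\sigma/\beta .
$$

Then $w-\sigma=\tilde v/(1-\beta)>0$. We first prove that

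$$
-\dot s\le\frac{M\,s}{(1-\beta)wT}\qquad\text{a.e. on }\{s\le w\}. \tag{6}
$$

Fix a time, taken as the origin, at which $r:=s(0)\le w$. Let $I$ be the set of species with $\nu_i(r)>0$. We must bound $\sum_{i\in I}\nu_i(r)x_i(0)$.

For $i\in I$, choose a supporting line $k_i(s-a_i)$ of $\nu_i$ at $r$. It has $k_i>0$ and $0\le a_i<r$. Define $\varphi_i$ on $[0,\bar y]$ by

$$
\varphi_i(y(s)):=\begin{cases}1/k_i,&s\le r,\\ (s-a_i)/\nu_i(s),&s\ge r.\end{cases}
$$

The function equal to the supporting line on $[a_i,r]$ and to $\nu_i$ on $[r,M]$ is convex and vanishes at $a_i$. Hence $\varphi_i$ is non-increasing. Also, using (3) when $s\le r$,

$$
\nu_i(s)_+\,\varphi_i(y(s))\le s. \tag{7}
$$

*Step 1: a test control for species $i$.* Lem. 1 and (3) give $\bar DM/\sigma\le\min(P,\nu_i(M))$. Apply Lem. 2 to the control equal to $\bar DM/\sigma$ on an interval of length $\sigma T/M$ and to $0$ on the rest of the period. Call the solution $s_i$.

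The first interval contributes at most $\sigma T$ to $\int s_i\,dt$. On the second, use $s_i\le a_i+(s_i-a_i)_+$, and note that $y(s_i)$ decreases at speed $\nu_i(s_i)>0$ while $s_i>a_i$. Since $\langle s_i\rangle\ge v$, a change of variable gives

$$
(v-\sigma-a_i)T\le\int_0^{\bar y}\varphi_i(Z)\,dZ. \tag{8}
$$

*Step 2: growth within the community.* For $Z\in[0,\bar y]$, let $t(Z)\in[-T,0]$ be the last time $t\le0$ at which $y(s(t))\ge Z$. Set

$$
H_i(Z):=\int_{t(Z)}^0\nu_i(s)_+\,dt,\qquad A_i:=\{Z\in[0,\bar y]:H_i(Z)\le\beta Z\}.
$$

We have $x_i(0)\le x_i(t(Z))e^{H_i(Z)}$ and $X(t(Z))\le e^{-Z}$. Thus the sum of the $x_i(0)$ over those $i$ with $Z\in A_i$ is at most $e^{-(1-\beta)Z}$. Integrating in $Z$,

$$
\sum_{i\in I}x_i(0)|A_i|\le\frac{1-e^{-(1-\beta)\bar y}}{1-\beta}\le\frac M{1-\beta}. \tag{9}
$$

*Step 3: the sets $A_i$ are large.* For $0<h<1/k_i$, the set $\{\varphi_i>h\}$ is an interval with endpoints $0$ and $Z_h$. Since $H_i$ is non-decreasing, each of its points outside $A_i$ is smaller than $H_i(Z_h)/\beta$. Moreover $y(s)<Z_h$ on $(t(Z_h),0]$. Therefore

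$$
\big|\{\varphi_i>h\}\setminus A_i\big|\le\frac{H_i(Z_h)}\beta\le\frac1\beta\int_{-T}^0\nu_i(s)_+\mathbf 1_{\{\varphi_i(y(s))>h\}}\,dt .
$$

Integration in $h$ and (7) give $\int_{[0,\bar y]\setminus A_i}\varphi_i\le\sigma T/\beta$. With (8) and $\varphi_i\le1/k_i$, we obtain $k_i(w-a_i)T\le|A_i|$. As $r\le w$ and $a_i\ge0$,

$$
\nu_i(r)=k_i(r-a_i)\le\frac rw\,k_i(w-a_i)\le\frac{r|A_i|}{wT}.
$$

Together with (9), this proves (6).

*Step 4: the cost.* Let $\sigma_1:=\langle s\mathbf 1_{\{s\le v\}}\rangle$. Since $s_m\le\sigma<w<v\le M$, the output falls from $w$ to $\sigma$ during an interval of length at most $T$ on which $s\le w$. Integrating (6) over this interval gives

$$
\sigma_1\ge\frac{(1-\beta)w(w-\sigma)}M\ge\frac{\tilde v^2}{(1-\beta)M}.
$$

Take $j$ with $\nu_j(M)\le P$. By Lem. 1 and (3),

$$
\bar D=\langle\nu_j(s)\rangle\le\frac{\bar D}v\sigma_1+\frac PM(\sigma-\sigma_1).
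$$

Hence $\sigma-\sigma_1\ge\alpha M(1-\sigma/v)\ge\alpha(1-\beta)M$. Adding the two estimates proves (4), because $(1-\beta)M\le1$.

Finally, (5) is obvious if $V\le3\sigma$. Otherwise take $v=V$. From $\Phi_\alpha(\tilde v)\ge\max(2\tilde v\sqrt\alpha,\tilde v^2)$ we get $\tilde v/\sigma\le\Gamma$, which is (5). □

For small outputs, a different argument gives the exact constant for each $\alpha$. Let $E(z):=(1-e^{-z})/z$, a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

**Lemma 4.** *Let $Q\ge0$ be convex and Lipschitz on $[0,M]$ with $Q(0)=0$, and let $\dot b=-Q(b)$, $b(0)=M$. If the mean of $b$ on $[0,\tau]$ is at least $\ell=ME(z)$, then $Q(r)\le zr/\tau$ on $[0,\ell]$.*

**PROOF.** By convexity it suffices to treat $r=\ell$. If $Q(\ell)>z\ell/\tau$, Jensen's inequality gives

$$
M-b(\tau)\ge\tau Q(\ell)>M(1-e^{-z}),
$$

so $b(\tau)<Me^{-z}$. The function $\ln b$ is convex, since $b$ is non-increasing and $Q(r)/r$ is non-decreasing. Thus $b(t)<Me^{-zt/\tau}$ on $(0,\tau]$, and the mean of $b$ is below $\ell$, a contradiction. □

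**Proposition 5.** *Every admissible solution with mean output $\sigma<\alpha$ satisfies*

$$
\frac V\sigma\le\frac{G_\alpha}{1-\sigma/\alpha}. \tag{10}
$$

**PROOF.** We may assume $v:=V>\sigma$. By Lem. 1(i) and (3), $\nu_i(1)\ge\bar D/\sigma>P$ for all $i$. So there are $M\in(0,1)$ and $j$ with $\nu_j(M)=\min_i\nu_i(M)=P$. Lem. 1 and (3) give $v\le s_M\le M$, $v<M$ and $\sigma\ge\alpha M$. We can therefore write

$$
v=\alpha M+(1-\alpha)\ell,\qquad \ell=aM,\qquad a=E(z)\in(0,1).
$$

Put $\chi:=1-M\ge1-\sigma/\alpha$ and $\nu^*:=\max_i\nu_i$.

Let $\Lambda$ be the affine function whose graph contains $(\ell,0)$, $(v,\bar D)$ and $(M,P)$. For a function $f$, define, wherever $f<P$,

$$
b_f(s):=M-\frac{P(M-s)}{P-f(s)}.
$$

This is where the line through $(M,P)$ and $(s,f(s))$ meets the horizontal axis. Direct computation gives

$$
(\ell-b_f)(1-f/P)=(M-\ell)(f-\Lambda)/P. \tag{11}
$$

Let $r_0$ be the smallest point of $[s_m,v]$ at which $\nu^*\le\Lambda$. It exists by Lem. 1(iii). Define $B:=b_{\nu^*}$ on $[s_m,r_0)$ and $B:=\ell$ on $[r_0,M]$. By (11), $B$ is Lipschitz and $B\le\ell$.

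*Step 1: reduction to $B$.* By convexity, $\nu_j\le\Lambda$ on $[r_0,M]$. Using (11), the inequalities $\nu_j\le\nu^*$ and $\bar\nu\le\nu^*(s)$, and Lem. 1(i), we get

$$
v-\sigma=\frac{M-\ell}P\langle\nu_j(s)-\Lambda(s)\rangle\le\big\langle(\ell-B(s))(1-\bar\nu/P)\big\rangle=\big\langle(\ell-B(s))(1-D/P)\big\rangle. \tag{12}
$$

*Step 2: information from the monocultures.* We claim that at each $r\in(s_m,r_0)$ where $\nu^*$ is differentiable,

$$
B(r)\ge0,\qquad B'(r)\ge0,\qquad \chi B'(r)\nu^*(r)\le zB(r)/\tau. \tag{13}
$$

Choose $i$ with $\nu_i(r)=\nu^*(r)$, and a supporting line $l(s)=k(s-s_0)$ of $\nu_i$ at $r$. It is the tangent to $\nu^*$ at $r$, and $k>0$, $0\le s_0\le r$. Since $l(r)>\Lambda(r)$ and $l(r_0)\le\Lambda(r_0)$, we have $\delta:=1-l(M)/P>0$. With $q:=P/(P-l)$, one finds

$$
b_l=M-\frac Pk(1-\delta q),\qquad b_l'\,l=\delta P\,q(q-1).
$$

Thus $b_l$ is increasing and maps $[s_0,M]$ onto itself. Because $q$ is an affine function of $b_l$, the relation $Q(b_l)=\chi b_l'\,l$ defines a non-negative convex quadratic $Q$ on $[s_0,M]$ with $Q(s_0)=0$. Its extension by zero to $[0,s_0]$ is still convex.

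Apply Lem. 2 to species $i$ and the control $D_i$ equal to $0$ on $[0,\tau)$ and to $P$ on $[\tau,T)$. Call the solution $s_i$. Lem. 1(i) for this monoculture and $\nu_i\ge l$ give

$$
\int_0^\tau\big(M-b_l(s_i)\big)dt=\int_0^T\big(M-b_l(s_i)\big)\Big(1-\frac{\nu_i(s_i)}P\Big)dt\le\int_0^T(M-s_i)\,dt\le\tau(M-\ell).
$$

On $[0,\tau]$, comparison gives $s_i\le\hat s$, where $\dot{\hat s}=-\chi\,l(\hat s)$ and $\hat s(0)=M$. Hence $b:=b_l(\hat s)$ has mean at least $\ell$ on $[0,\tau]$. It solves $\dot b=-Q(b)$ with $b(0)=M$. Since $b_l(r)=B(r)\le\ell$ and $b_l'(r)=B'(r)$, Lem. 4 yields (13).

*Step 3: integration.* On $[s_m,r_0]$ we have $0\le\nu^*\le P$, so

$$
-\dot s\le(\nu^*(s)-D)_+\le\nu^*(s)(1-D/P).
$$

With (13), this gives

$$
\frac d{dt}B(s)\ge-\frac z{\chi\tau}B(s)(1-D/P)\quad\text{a.e.}
$$

Indeed, the left side vanishes a.e. when $s\ge r_0$ or when $s$ is at one of the countably many levels not covered by (13), and $B\ge0$ everywhere by continuity.

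Start the period at a maximum of $s$, where $B=\ell$. Since $\int_0^T(1-D/P)dt=\tau$, Gronwall's inequality gives

$$
\int_0^TB(s)(1-D/P)\,dt\ge\ell\int_0^\tau e^{-z\theta/(\chi\tau)}d\theta\ge\chi\tau\ell a.
$$

By (12), $\sigma\ge\alpha M+(1-\alpha)\chi Ma^2\ge\chi M\big(\alpha+(1-\alpha)a^2\big)$. Finally, $4G_\alpha(G_\alpha-1)=(1-\alpha)/\alpha$, so

$$
G_\alpha\big(\alpha+(1-\alpha)a^2\big)-\big(\alpha+(1-\alpha)a\big)=(1-\alpha)G_\alpha\Big(a-\frac1{2G_\alpha}\Big)^2\ge0. \tag{14}
$$

Thus $G_\alpha\sigma\ge\chi v$, which implies (10). □

## 4 Optimal improvements

In this section $D_-=0$, so $\alpha=\bar D/D_+$. The communities are driven by

$$
\hat D:=0\ \text{ on }[0,\tau),\qquad \hat D:=D_+\ \text{ on }[\tau,T).
$$

Up to a time shift, this is the control that is optimal for one species in [1].

We prescribe the growth during the batch phase $[0,\tau)$, and use the growth at high concentration to make the species coexist. Take $M,h,\varepsilon>0$ with $\varepsilon(M+h)<1$, numbers $\kappa_i\ge0$, and convex Lipschitz functions $u_i\ge0$ on $[0,\infty)$ with $u_i(0)=0<u_i(M)$. Set

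$$
\zeta:=s/\varepsilon,\qquad \eta:=\varepsilon/\tau,\qquad \omega(\zeta):=(\zeta-M)_+/h,
$$

$$
\nu_i(s):=D_+\omega(\zeta)+\eta\,\hat u_i(\zeta),\qquad \hat u_i(\zeta):=u_i(\zeta)+\kappa_i\omega(\zeta)+\eta\zeta^2. \tag{15}
$$

These kinetics are strictly convex and satisfy A. In the time $\theta=t/\tau$, the period is $\Theta:=1/(1-\alpha)$, and (2) becomes

$$
\zeta'=(1-\varepsilon\zeta)\Big(\frac{D-D_+\omega(\zeta)}\eta-\sum_jp_j\hat u_j\Big),\qquad p_i'=\varepsilon p_i\Big(\hat u_i-\sum_jp_j\hat u_j\Big). \tag{16}
$$

We let $\eta\to0$ in one of two regimes:

- **(a)** $T$ is fixed and $\varepsilon\to\varepsilon_0:=0$.
- **(b)** $\varepsilon=\varepsilon_0:=1$ and $T\to\infty$.

The limiting batch is

$$
\xi'=-(1-\varepsilon_0\xi)\sum_jp_ju_j(\xi),\qquad p_i'=\varepsilon_0p_i\Big(u_i(\xi)-\sum_jp_ju_j(\xi)\Big), \tag{17}
$$

with $\xi(0)=M$ and $p(0)=p^0$. Let $J(p^0):=\int_0^1\xi\,d\theta$, and let $J_i$ be its value when only species $i$ is present. The following lemma is proved in the Appendix.

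**Lemma 6.** *In both regimes, the following hold uniformly for bounded $\kappa$, for $\zeta(0)\in[M,M+h]$ and for all $p(0)=p^0$.*

*(i) Under $\hat D$, one has $0\le\zeta\le M+h$. Moreover $\zeta\to\xi$ locally uniformly on $(0,1]$, and $\zeta\to M+h$ locally uniformly on $(1,\Theta]$. In particular, the mean of $\zeta$ on $[0,\Theta]$ tends to $\alpha(M+h)+(1-\alpha)J(p^0)$.*

*(ii) $V_i/\varepsilon\ge\alpha M+(1-\alpha)J_i-o(1)$.*

For Pb. 2, we pair a slow species with a fast one that nearly stops growing below a threshold.

**Proposition 7.** *Let $D_-=0$, $T>0$ and $1<G<G_\alpha$. For every small $\varepsilon>0$, there are two strictly convex kinetics satisfying A and an admissible solution under $\hat D$ with $s\le2\varepsilon$ and $\langle s\rangle\le V/G$.*

*Moreover, the period map sends into itself a compact set of positive states with non-empty interior in the plane $s+x_1+x_2=1$. Every solution starting in this set has mean output at most $V/G$ in each successive period.*

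**PROOF.** Use regime (a) with $M=1$ and $h\le1$. Let $a=1/(2G_\alpha)=E(z)$ and

$$
u_1(\zeta)=z\zeta,\qquad u_2(\zeta)=k(\zeta-a)_+ .
$$

Then $J_1=a$ and $J_2\ge a$. Write $p$ for the initial frequency of species 2, and take $p\in I_k:=[k^{-1/2},3k^{-1/2}]$. The limiting batch is

$$
\xi'=-(1-p)z\xi-pk(\xi-a)_+ .
$$

As $k\to\infty$, it reaches $a$ in a time tending to $0$. So $\xi(\theta)\to ae^{-z\theta}$ on $(0,1]$ and $J\to a^2$, uniformly on $I_k$.

Let $F(p):=\int_0^1(u_2-u_1)(\xi)\,d\theta$, a continuous function of $p$. Integrating the batch equation,

$$
pF(p)=1-\xi(1)-z\int_0^1\xi\,d\theta\longrightarrow1-a .
$$

Put $F_*:=(1-a)\sqrt k/2$. Equality holds in (14) for our $a$, so we can fix $h$ small and $k$ large such that

$$
F(k^{-1/2})>F_*>F(3k^{-1/2}),\qquad G\Big(\alpha(1+h)+(1-\alpha)\max_{I_k}J\Big)<\alpha+(1-\alpha)a. \tag{18}
$$

Take $\kappa_2=0$ and $\kappa_1=(u_2-u_1)(1+h)+(1-\alpha)F_*/\alpha$, which is positive for large $k$. By (16) and Lem. 6(i), the change of $\ln(p_2/p_1)$ over one period is

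$$
\varepsilon\int_0^\Theta(\hat u_2-\hat u_1)\,d\theta=\varepsilon\big(F(p)-F_*+o(1)\big),
$$

uniformly for $(\zeta(0),p)\in\mathcal R:=[1,1+h]\times I_k$.

This change is $O(\varepsilon)$. For small $\varepsilon$, it is positive on a fixed neighborhood of the left end of $I_k$, and negative on a fixed neighborhood of the right end. Also $\zeta(\Theta)\in[1,1+h]$. So the period map sends $\mathcal R$ into itself, and Brouwer's theorem gives an admissible solution. The bound on the mean output follows from Lem. 6 and (18). □

Prop. 5 and 7 show that the answer to Pb. 2 is $G_\alpha$ for every $T$ when $D_-=0$.

For Pb. 1, we use a succession of species. Each builds up its biomass in its own range of concentrations, and then helps to remove what remains. Let

$$
C_n:=\Big(1-\frac1n\Big)^{-2}\Big(1-\frac{\ln n}{n-1}\Big)^{-1},\qquad\text{so that } C_n\to1\text{ as }n\to\infty .
$$

**Proposition 8.** *Let $D_-=0$, $n\ge2$, $v>0$ and $\max(\sqrt\alpha,v)\le1/(4n\ln n)$. For every large $T$, there are $n$ strictly convex kinetics satisfying A with $V>v$, and an admissible solution under $\hat D$ with $\langle s\rangle\le C_n\Phi_\alpha(v)$.*

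**PROOF.** Let $M^*:=\min(v/\sqrt\alpha,1)$, the minimizer in the definition of $\Phi_\alpha(v)$. Use regime (b) with $M:=(1-1/n)M^*$ and $0<h<M^*/n$. The hypothesis gives $M/v\ge2n\ln n$. Define decreasing levels

$$
M_0:=1,\qquad M_i:=\frac{n-i}{n-1}M\quad(1\le i<n),\qquad M_n:=v.
$$

Put $c_i:=(1-1/n)\,y(M_i)/v$ for $1\le i<n$, and $c_n:=0$. For a large number $k$, let $k_i:=k^{n+1-i}$ and

$$
u_1(\xi)=c_1\xi,\qquad u_i(\xi)=c_i\xi+k_i(\xi-M_i)_+\quad(2\le i\le n).
$$

With $x_i=p_i(1-\xi)$, system (17) reads $x_i'=u_i(\xi)x_i$, $\xi=1-\sum_i x_i$.

*Step 1: each $J_i\ge v$.* Species $n$ alone keeps $\xi\ge v$. Species $i<n$ alone keeps $\xi$ above the solution of $\xi'=-c_i\xi(1-\xi)$ starting from $M_i$. Solving this equation, and using $y'\le n$ on $[0,M]$ and $M_i\le y(M_i)$, we get

$$
J_i\ge\frac{y\big(M_i(1-e^{-c_i})\big)}{c_i}\ge\frac{(1-ne^{-c_i})\,y(M_i)}{c_i}\ge v.
$$

The last inequality holds because $c_i\ge M/(nv)\ge2\ln n$.

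*Step 2: the mixed batch.* Choose $p^0$ so that $x_i(0)=\gamma:=k^{-1/4}$ for $i\ge2$. Then $x_1(0)=1-M-(n-1)\gamma$. Put $\theta_1:=0$ and $\theta_i:=\sqrt k/k_i$ for $i\ge2$, and let $k\to\infty$. Since the $x_i$ are non-decreasing,

$$
(\xi(\theta)-M_i)_+\le e^{-\gamma k_i\theta}\qquad(i\ge2). \tag{19}
$$

While $\xi\le M_i$, we have $-\xi'\le c_1+k_{i+1}$, and $(c_1+k_{i+1})\theta_i\to0$. With (19), this shows that $\xi(\theta_i)\to M_i$.

On $[\theta_{i-1},\theta_i]$, the integral of $u_j(\xi)$ tends to $0$ for every $j\ne i$. The linear term contributes at most $c_1\theta_i$. The other term contributes at most $k_j\theta_i\le k^{-1/2}$ if $j>i$, and at most $e^{-\gamma\sqrt k}/\gamma$ if $2\le j<i$, by (19). Thus species $i$ accounts for the whole decrease of $\xi$ on this interval, up to $o(1)$. Consequently $x_i(\theta_n)\ge M_{i-1}-M_i-o(1)$ for all $i$.

After $\theta_n=k^{-1/2}$, it follows that $\xi'\le-(R-o(1))\xi$, where $R:=\sum_{i<n}c_i(M_{i-1}-M_i)$. Hence $\limsup_kJ(p^0)\le v/R$. An upper Riemann sum gives

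$$
\frac M{n-1}\sum_{i=1}^{n-1}y(M_i)\ge\int_0^My(s)\,ds=M-(1-M)y(M).
$$

Since $y(M)\le\ln n$, we deduce

$$
\sum_{i<n}y(M_i)(M_{i-1}-M_i)\ge M\Big(1-\frac{\ln n}{n-1}\Big),
$$

so $v/R\le C_nv^2/M^*$. We now fix $k$ so large that

$$
\alpha(M+h)+(1-\alpha)J(p^0)<C_n\Phi_\alpha(v). \tag{20}
$$

*Step 3: closing the orbit.* Let $C:=\Theta(1+\max_iu_i(1))$. For $(\zeta(0),\kappa)$ in the box $[M,M+h]\times[0,2C/\alpha]^n$, solve (16) under $\hat D$ with $p(0)=p^0$. Set

$$
g_i:=\int_0^\Theta\big(u_i(\zeta)+\eta\zeta^2\big)d\theta,\qquad W:=\int_0^\Theta\omega(\zeta)\,d\theta .
$$

By Lem. 6(i), $W\to\alpha/(1-\alpha)$ uniformly. For large $T$ we thus have $W\ge\alpha/2$, $0\le g_i\le C$ and $\zeta(\Theta)\in[M,M+h]$. The continuous map

$$
(\zeta(0),\kappa)\mapsto\Big(\zeta(\Theta),\big((C-g_i)/W\big)_{i}\Big)
$$

then sends the box into itself and has a fixed point. At this point $\int_0^\Theta\hat u_i\,d\theta=C$ for every $i$, so $p(\Theta)=p^0$ by (16). The solution is therefore admissible.

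For large $T$, Lem. 6 and (20) give $\langle s\rangle\le C_n\Phi_\alpha(v)$. Lem. 6(ii) and Step 1 give $V\ge\alpha M+(1-\alpha)v-o(1)>v$. □

**Proposition 9.** *For communities satisfying A, $S(\alpha,v)/\Phi_\alpha(v)\to1$ as $(\alpha,v)\to(0,0)$.*

**PROOF.** By Prop. 8, the upper limit is at most $C_n$ for every $n$.

Conversely, consider an admissible solution with $V\ge v$ and mean $\sigma\le\Phi_\alpha(v)$. Then $\sigma/v\le2\sqrt\alpha+v\to0$. So Prop. 3 applies, and $\tilde v/v\to1$ uniformly over such solutions. It gives $\sigma\ge\Phi_\alpha(\tilde v)\ge(\tilde v/v)^2\Phi_\alpha(v)$. □

## 5 Numerical illustrations

The table evaluates the bounds on the gain $V/\langle s\rangle$ for $D_-=0$.

| $D_+/\bar D$ | 9 | 100 | 10 000 |
|---|---|---|---|
| Exact limit $G_\alpha$ for small outputs | 2 | 5.5 | 50.5 |
| Bound (5), valid for all outputs | 6.95 | 12.48 | 67.15 |

For $D_+=9\bar D$, the construction of Prop. 7 has $a=1/4$ and $z\approx3.92$. In the limit, neither species alone brings the mean output below $\varepsilon/3$, whatever the admissible control. Together they reach $\varepsilon/6$.

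Bound (5) can also be used without knowing the rates or the period. A community satisfying A that leaves $0.01\%$ of the input concentration on average must contain a species that can leave at most $1.23\%$ on its own.

## 6 Conclusion

For convex kinetics, coexistence can improve the optimum of [1] by an arbitrarily large factor, under the same bang-bang control, if the flow can be stopped and $D_+/\bar D$ is large. For small outputs and $D_-=0$, the best factor is $(1+\sqrt{D_+/\bar D})/2$, and two species suffice to approach it. When $\alpha\ll v^2\ll1$, large communities and long periods reduce the residual fraction from $v$ to $(1+o(1))v^2$, and no community does better.

As in [1], the criterion is the time average of the concentration, not its flow-weighted average. The extremal kinetics are designed for the purpose, and we do not claim that Contois functions approach the bounds. The sharp constant for $D_->0$ and the stability of the orbits of Prop. 8 are left open.

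## Appendix: proof of Lemma 6

(i) The interval $[0,M+h]$ is invariant for $\zeta$ in (16). On it, the $\hat u_i$ are bounded by a constant $C$, and $1-\varepsilon\zeta\ge\chi$ for a constant $\chi>0$. During the batch, as long as $\zeta\ge M$,

$$
\zeta'\le-\chi\Big(\frac{D_+(\zeta-M)}{h\eta}+\min_iu_i(M)\Big).
$$

So $\zeta$ reaches $M$ within a time $O(\eta\ln(1/\eta))$, during which $p$ changes by $o(1)$. For the rest of the batch $\omega(\zeta)=0$, and continuous dependence on parameters gives convergence to (17).

On $(1,\Theta]$, put $e:=M+h-\zeta\ge0$. Since $1-\omega(\zeta)\ge e/(M+h)$,

$$
e'\le-\frac{\chi D_+}{(M+h)\eta}\,e+C .
$$

Hence $e\to0$ locally uniformly. All these estimates are uniform in the stated data.

(ii) Take any admissible solution of species $i$ alone, under any control. Let $\Omega$ be the open set of times $t$ modulo $T$ at which $\zeta<M$. By Lem. 1(i),

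$$
\int_\Omega D\,dt=\int_\Omega\nu_i(s)\,dt\le C\eta T.
$$

Thus $\bar DT\le C\eta T+D_+(T-|\Omega|)$, and so $|\Omega|\le\tau(1+O(\eta))<T$.

Let $\xi_\eta$ solve (16) for species $i$ alone, with $D=0$ and initial value $M$. Each component of $\Omega$ begins at a time $t_0$ at which $\zeta=M$. On that component, $\zeta\ge\xi_\eta((t-t_0)/\tau)$ by comparison. Since $M-\xi_\eta$ is non-decreasing, summing over the components gives

$$
\int_0^T(M-\zeta)\,dt\le\int_\Omega(M-\zeta)\,dt\le\tau\int_0^{|\Omega|/\tau}(M-\xi_\eta)\,d\theta\le\tau\big(M-J_i+o(1)\big).
$$

The error term does not depend on the control. Dividing by $T$ proves (ii). □
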